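# Attainable consensus values for Hegselmann-Krause type models with time delay and attractive-lacking interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a delayed Hegselmann-Krause model in which one weight function, common to all agents, can weaken or suspend the interaction. We ask which consensus values can be obtained by choosing this weight. The influence function is assumed positive, bounded and real analytic, and the initial histories constant. We prove that the attainable set has nonempty interior in its affine hull, and that arbitrarily small changes of the weight already cover a relatively open set. For nonconstant influence functions depending only on the distance, we determine this affine hull. It is independent of the influence function and of the delay, and in dimensions one and two it consists of the points fixed by all symmetries of the initial opinions. Without the distance assumption, we compute its dimension for at least three agents and generic initial opinions.

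## 1 Introduction

Multiagent systems describe how agreement emerges from pairwise interactions. Two standard examples are the opinion model of Hegselmann and Krause [11] and the flocking model of Cucker and Smale [10]. Both have been extended to situations in which communication is interrupted [2] or information arrives late [14]. Continelli and Pignotti [8] combined these effects in the model
$$\frac{d}{dt}x_i(t)=\frac{\alpha(t)}{N-1}\sum_{j\ne i}\psi(x_i(t),x_j(t-\tau))\,(x_j(t-\tau)-x_i(t)),\qquad i=1,\dots,N, \tag{1.1}$$
where the weight $\alpha(t)\in[0,1]$ may vanish on whole intervals. Under a persistence condition on $\alpha$, they proved exponential convergence to consensus for every delay and every positive, bounded, continuous $\psi$. Later work treats directed networks and decaying persistence [4, 5].

These results concern whether the agents agree, and how fast. Here we ask whether the pauses can change *what they agree on*. One may think of a chair who expresses no opinion, treats all participants alike, and decides only when the discussion takes place. If $\tau=0$, the chair has no power, since $\alpha$ is just a change of clock. If $\psi$ is constant and the agents start at rest, the chair again has no power, since the mean is conserved.

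The situation changes when delay and nonlinearity are both present. We assume that $\tau>0$, that $\psi$ is positive, bounded and real analytic, and that the initial histories are constant. This includes the usual choices $(1+|x-y|^2)^{-\beta}$, $\beta>0$, and $e^{-|x-y|^2}$. We prove the following.

* The attainable consensus values contain a relatively open subset of their affine hull (Theorem 2.2). For instance, they cannot form a curved arc.
* If $\psi$ is a nonconstant function of the distance, this affine hull is determined by the initial opinions alone (Theorem 3.1). For three agents in the plane, the chair can obtain every point of some disc if their triangle is scalene. If it is isosceles but not equilateral, the chair can obtain a segment of the axis and nothing off the axis. If it is equilateral, only the centre is attainable.
* For $N\ge3$ generic opinions in $\mathbb R^d$, the dimension is the largest possible, $\min\{N-1,d\}$, except for one explicit family of influence functions (Theorem 4.1). For $N\ge3$ and $d\ge2$, only a constant $\psi$ makes the outcome always independent of the weight.

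We determine the dimension of the attainable set, not its size or boundary. Remark 3.4 shows that its size can be comparable with the initial diameter.

It is known that a transmission delay can destroy the conservation of the mean (see, e.g., [7]). For linear time-invariant systems, the dependence of the consensus value on the delay and on the history was computed in [15]. Opinions have been steered by means of a leader [13] or by acting on individual edges [12]. Undelayed protocols converging to quasi-arithmetic means appear in [1], and our exceptional family is of that kind. The closest general work is that of Califano, Li and Moog [3], who observed that a delay can make a driftless system with one input accessible, and gave criteria for this. To our knowledge, the attainable limits of (1.1) have not been studied. Our proof borrows the maximal rank argument of analytic control theory [16] and the time reflection of Coron's return method [9]. Its main step is to show that, near consensus, the reachable configurations lie in a manifold which is linear in explicit coordinates.

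In Section 2 we prove this structural result. Section 3 treats influence functions depending on the distance, and Section 4 treats general ones.

## 2 The Hegselmann-Krause model with a controlled weight function

Let $N\ge2$, $\tau>0$ and $X=(\mathbb R^d)^N$. Throughout, $\psi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is positive, bounded and real analytic. For $z\in\mathbb R^d$ we write $\mathbf z=(z,\dots,z)\in X$. With
$$f(x,y)=\psi(x,y)(y-x),\qquad F(x,y)_i=\frac1{N-1}\sum_{j\ne i}f(x_i,y_j),$$
system (1.1) reads $x'(t)=\alpha(t)F(x(t),x(t-\tau))$. A continuous weight $\alpha:[0,\infty)\to[0,1]$ is *admissible* if

**(WF)** there exist $T,\bar\alpha>0$ such that $\int_t^{t+T}\alpha(s)\,ds\ge\bar\alpha$ for all $t\ge0$.

Up to a change of $T$, this is the condition of [8]. It is preserved by modifications on a bounded interval. By the diameter of a history we mean the diameter of the set of all opinions occurring in it.

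**Theorem 2.1** ([8], Lemmas 3.2 and 3.3 and the proof of Theorem 3.1). *Let $\alpha$ be admissible, and consider a continuous initial history of diameter $D_0$. For every $t\ge0$, all opinions after time $t$ lie in the convex hull of those held during $[t-\tau,t]$, and this hull has diameter at most $Ce^{-\gamma t}D_0$. The constants $C,\gamma>0$ depend only on $\tau,T,\bar\alpha,\|\psi\|_\infty$ and a positive lower bound for $\psi$ on a ball centred at $0$ containing the initial opinions.*

Thus all opinions tend to a common *consensus value*. We take the initial conditions
$$x(s)=x^0\in X,\qquad s\le0,$$
and denote the consensus value by $V(x^0,\alpha)$.

**Definition 2.1.** The *attainable set* is $\mathcal R(x^0)=\{V(x^0,\alpha):\alpha\text{ admissible}\}$. We write $\operatorname{aff}\mathcal R(x^0)$ for its affine hull and $\dim\mathcal R(x^0)$ for the dimension of that hull.

**Theorem 2.2.** *Let $\psi$ be positive, bounded and real analytic, let $\tau>0$ and $x^0\in X$, and let $\alpha$ be admissible. There is $L>0$ with the following property. For every $\epsilon>0$, the values $V(x^0,\beta)$, with $\beta$ admissible, $\|\beta-\alpha\|_\infty<\epsilon$ and $\beta=\alpha$ on $[L,\infty)$, cover a nonempty relatively open subset of $\operatorname{aff}\mathcal R(x^0)$.*

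### 2.1 Proof of Theorem 2.2

As an auxiliary device, we allow integrable weights of either sign on bounded intervals. Since $F$ has linear growth, the solutions exist on the whole interval. They depend analytically on the history in $C([-\tau,0];X)$ and on the weight in $L^1$. This follows from the analytic implicit function theorem, because the linearized integral equation is a uniquely solvable Volterra equation. We need analyticity at infinite time as well.

**Lemma 2.3.** *For a fixed admissible weight, the consensus value is an analytic function of the initial history.*

*Proof.* Consider a history with consensus value $v$, and put $\kappa=\psi(v,v)$. Apply Theorem 2.1 to the constant influence function $\kappa$ on $\mathbb C^d=\mathbb R^{2d}$. It gives $L_0>0$ such that this linear system, started at any time, divides the diameter of a history by at least $4$ in time $L_0$.

Given $0<\eta<\kappa$, extend $\psi$ holomorphically to the square of a complex ball around $v$, so small that $|\psi-\kappa|\le\eta$ there. Start from a complex history $\zeta$ of diameter $\omega$. Gronwall's inequality gives a constant $C_0=C_0(\kappa,L_0)$ such that, during a time $L_0$ and as long as they stay in the ball, the opinions are within $C_0\omega$ of $\zeta_1(0)$ and within $C_0\eta\omega$ of the linear solution. If $2C_0\eta\le1/4$, the diameter is therefore at least halved.

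Iterating, the total displacement is at most $2C_0\omega$. Hence, for $\zeta$ in a complex neighbourhood of $\mathbf v$ independent of the starting time, the solution stays in the ball and converges uniformly in $\zeta$. Its limit is holomorphic in $\zeta$. The original solution enters this neighbourhood in finite time, which proves the claim. ∎

For $n\in\mathbb N$ and $\alpha\in L^1(0,n\tau)$, let $x^\alpha$ be the solution starting from $x^0$, and put
$$\mathcal E_n(\alpha)=x^\alpha(n\tau),\qquad \mathcal S=\bigcup_n\mathcal E_n\big(L^1(0,n\tau)\big).$$
Let $r$ be the largest rank of $D\mathcal E_n(\alpha)$ over all $n$ and $\alpha$. Call $\alpha$ *regular* if the rank equals $r$. Extending weights by zero, we see that regular weights exist for all large $n$. By analyticity they then form an open dense subset of $L^1(0,n\tau)$.

**Lemma 2.4.** *If $\alpha\in L^1(0,n\tau)$ is regular, then*
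$$F(\mathcal E_n(\alpha),y)\in\operatorname{Im}D\mathcal E_n(\alpha),\qquad\forall y\in\mathcal S.$$

*Proof.* Write $y=\mathcal E_l(\beta)$ with $l\ge n$, and extend all weights by zero to $\mathbb R$. Consider the undelayed system
$$z_k'=c_k(t)F(z_k,z_{k-1}),\quad z_k(0)=x^0,\quad k=1,\dots,l+1,\qquad z_0\equiv x^0. \tag{2.1}$$
We choose the scalar controls $c_k$ in four stages, measuring time from the start of each stage.

1. For a time $l\tau$, take $c_k(t)=\alpha(t-(l+1-k)\tau)$. Then $z_k(t)=x^\alpha(t-(l+1-k)\tau)$, so $z_{l+1}$ arrives at $\mathcal E_n(\alpha)$.
2. Take $c_{l+1}=0$ and run the other controls of stage 1 backwards, with opposite sign. This returns $z_1,\dots,z_l$ to $x^0$.
3. For a time $l\tau$, take $c_{l+1}=0$ and $c_k(t)=\beta(t-(l-k)\tau)$ for $k\le l$. Then $z_l$ arrives at $y$.
4. For a unit time, take $c_{l+1}=s\in\mathbb R$ and all other controls zero.

At the end, $z_{l+1}=\Phi_s(\mathcal E_n(\alpha))$, where $\Phi_s$ is the flow of $F(\cdot,y)$.

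Rescale time and the controls so that the four stages occupy $[0,\tau/2]$. Extend the controls to $[0,\tau]$ by $c_k(\tau-t)=-c_k(t)$ for $k\le l$, and by zero for $k=l+1$. Then $z_k(\tau-t)=z_k(t)$ for $k\le l$, and so $z_k(\tau)=x^0=z_{k+1}(0)$. Consequently
$$x((k-1)\tau+t)=z_k(t),\qquad\Gamma((k-1)\tau+t)=c_k(t),\qquad 0\le t<\tau,$$
define a solution of (1.1) with weight $\Gamma=\Gamma_{\alpha,s}$.

The construction applies to every $\alpha\in L^1(0,n\tau)$. The map $(\alpha,s)\mapsto\Gamma_{\alpha,s}$ is continuous and affine, and
$$\Phi_s(\mathcal E_n(\alpha))=\mathcal E_{l+1}(\Gamma_{\alpha,s}).$$
Thus the differential of the left side has rank at most $r$. At $s=0$ its image is spanned by $\operatorname{Im}D\mathcal E_n(\alpha)$ and $F(\mathcal E_n(\alpha),y)$, which proves the lemma. ∎

We now introduce coordinates around a point $v\in\mathbb R^d$. Set
$$\kappa=\psi(v,v),\qquad\theta(y)=\psi(v,y)(y-v),\qquad\Theta(y_1,\dots,y_N)=(\theta(y_1),\dots,\theta(y_N)).$$
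Since $D\theta(v)=\kappa I$, the map $\theta$ is an analytic diffeomorphism from a neighbourhood $\Omega$ of $v$ onto a ball centred at $0$. For $x,y\in\Omega$, $u=\theta(x)$ and $w=\theta(y)$, define $h(u,w)=D\theta(x)f(x,y)$. The product rule gives
$$h(u,w)=A(u,w)\,w-B(u,w)\,u,\qquad A(u,w)=\frac{\psi(x,y)\psi(v,x)}{\psi(v,y)}, \tag{2.2}$$
with $B$ scalar and analytic. Let $h_{kl}$ be the part of the Taylor series of $h$ which has degree $k$ in $u$ and degree $l$ in $w$. Then
$$h(0,w)=\kappa w,\qquad h(u,0)=-\kappa u+\sum_{k\ge1}P_k(u)\,u, \tag{2.3}$$
where $P_k$ is a scalar homogeneous polynomial of degree $k$.

For $v\in\mathcal R(x^0)$ we define
$$\mathcal T=\operatorname{span}\Theta(\mathcal S),\qquad E=\Big\{\sum_ju_j:u\in\mathcal T\Big\},\qquad\mathcal M=\{y\in\Omega^N:\Theta(y)\in\mathcal T\}.$$
The set $\mathcal M$ is a connected analytic manifold of dimension $\dim\mathcal T$.

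**Lemma 2.5.** *Let $v\in\mathcal R(x^0)$.*

(i) *For all large $n$, $\mathcal E_n$ restricts to a submersion from a nonempty open subset of $L^1(0,n\tau)$ to $\mathcal M$.*

(ii) *For $x,y\in\mathcal M$, the vector $F(x,y)$ is tangent to $\mathcal M$ at $x$. Moreover,*
$$\Big(\sum_{j\ne i}h_{kl}(u_i,w_j)\Big)_i\in\mathcal T,\qquad\forall u,w\in\mathcal T,\ \forall k,l\ge0. \tag{2.4}$$

(iii) *If $e\in E$, then $\mathbf e\in\mathcal T$. If $\mathbf z\in\overline{\mathcal S}$, then $z\in v+E$.*

*Proof.* Approximating the restrictions of a weight with consensus value $v$, we find regular weights $\alpha_n$ with $\mathcal E_n(\alpha_n)\to\mathbf v$. By Lemma 2.4, any $r+1$ of the vectors $F(\mathcal E_n(\alpha_n),y)$, $y\in\mathcal S$, are linearly dependent. In the limit, the same holds for the vectors
$$F(\mathbf v,y)=\frac1{N-1}\Big(\sum_{j\ne i}\theta(y_j)\Big)_i.$$
The linear map $u\mapsto(\sum_{j\ne i}u_j)_i$ has eigenvalues $N-1$ and $-1$, so it is invertible. Hence $\dim\mathcal T\le r$. For large $n$, however, $\mathcal E_n$ maps a neighbourhood of $\alpha_n$ into $\mathcal M$ with rank $r$. Thus $\dim\mathcal T=r$ and (i) holds.

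By (i) and Lemma 2.4, the tangency in (ii) holds for $x,y$ in a nonempty open subset of $\mathcal M$. In the coordinates $\Theta$ it says that $(\sum_{j\ne i}h(u_i,w_j))_i\in\mathcal T$. By analyticity it holds on all of $\mathcal M\times\mathcal M$, and Taylor expansion gives (2.4).

Adding $w$ to the vector $(\sum_{j\ne i}w_j)_i\in\mathcal T$ given by $h_{01}$ proves the first claim of (iii). If $\mathbf z\in\overline{\mathcal S}$, then $\Theta(\mathbf z)\in\mathcal T$, so $N\psi(v,z)(z-v)\in E$. ∎

The following consequence will be used in Sections 3 and 4.

**Lemma 2.6.** *For $k\ge1$, $u\in\mathcal T$ and any function $\chi:\mathbb R\to\mathbb R$, we have $\big(\chi(P_k(u_i))u_i\big)_i\in\mathcal T$.*

*Proof.* By (2.4), the polynomial map $u\mapsto(P_k(u_i)u_i)_i$ preserves $\mathcal T$. So does its differential at $u$, which sends $(c_iu_i)_i$ to $(k+1)(c_iP_k(u_i)u_i)_i$. Iteration proves the claim for polynomials $\chi$, and interpolation proves it in general. ∎

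**Proof of Theorem 2.2.** Let $v=V(x^0,\alpha)$, fix $n$ as in Lemma 2.5(i), and put $L=(n+1)\tau$. For $\beta\in L^1(0,L)$, let $J(\beta)$ be the consensus value obtained by using $\beta$ until time $L$ and $\alpha$ afterwards. By Lemmas 2.3 and 2.5(iii), $J$ is analytic with values in $v+E$. Also $\mathcal R(x^0)\subset v+E$.

We claim that $DJ$ is onto $E$ at some point. Put $W(x)=V(x,\alpha(L+\cdot))$. This map is analytic and $W(\mathbf z)=z$. By Lemma 2.5(iii), $\mathcal M$ contains $\mathbf z$ for all $z\in(v+E)\cap\Omega$. Thus $W|_{\mathcal M}$ has rank at least $\dim E$ at $\mathbf v$, and therefore on a dense subset of $\mathcal M$. If $\beta$ vanishes on $(n\tau,L)$, the history at time $L$ is constant and $J(\beta)=W(\mathcal E_n(\beta))$. The claim now follows from Lemma 2.5(i).

It remains to return to admissible weights. Choose a continuous $\beta_0$ on $[0,L]$ with
$$\max|\beta_0-\alpha|<\epsilon,\qquad 0<\beta_0<1\ \text{ on }[0,L),\qquad\beta_0(L)=\alpha(L).$$
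These properties survive the addition of small multiples of functions in $C_c(0,L)$. Since that space is dense in $L^1$, there is $\eta\in C_c(0,L)$ such that $DJ(\beta_0+\eta)$ is onto $E$. By analyticity in $s$, the same is true at $\beta_1=\beta_0+s\eta$ for some arbitrarily small $s$. By density again, $DJ(\beta_1)$ maps suitable functions $\eta_1,\dots,\eta_{\dim E}\in C_c(0,L)$ to a basis of $E$.

By the inverse function theorem, the values $J(\beta_1+\sum s_k\eta_k)$, with $s_k$ small, cover a nonempty open subset of $v+E$. The corresponding weights are admissible. This proves the theorem, together with the formula
$$\operatorname{aff}\mathcal R(x^0)=v+E,\qquad\forall v\in\mathcal R(x^0). \tag{2.5}$$
∎

**Remark 2.7.** If discontinuous weights are allowed, finitely many complete interruptions of arbitrarily small total length also suffice. Take $\alpha\equiv1$ and the family $\beta_1+\sum s_k\eta_k$ above, with $s$ in a small closed ball. Divide $[0,L]$ into equal cells. On each cell, replace the weight by the indicator of an initial subinterval having the same integral. The new weights depend continuously on $s$ in $L^1$, and their pauses have total length less than $\epsilon L$. As the mesh tends to zero, their primitives converge to those of the original weights, uniformly in $t$ and $s$. So do the solutions, by the Arzelà-Ascoli theorem and uniqueness. Lemma 2.3 and the stability of the Brouwer degree show that a smaller open set is still covered.

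## 3 The Hegselmann-Krause model with distance-dependent influence

In this section $\psi(x,y)=g(|x-y|^2)$. Let $\bar x$ be the mean of the initial opinions. A *symmetry* of $x^0$ is an isometry of $\mathbb R^d$ preserving the measure $\sum_j\delta_{x_j^0}$.

**Definition 3.1.** A linear subspace of $X$ is *distance-closed* if, whenever it contains $x$ and $y$, it contains
$$G_k(x,y)=\Big(\sum_{j\ne i}|y_j-x_i|^{2k}(y_j-x_i)\Big)_i,\qquad k=0,1,2,\dots$$
We denote by $\mathcal T^*$ the smallest distance-closed subspace containing $x^0-\bar{\mathbf x}$, and set $E^*=\{\sum_ju_j:u\in\mathcal T^*\}$.

**Theorem 3.1.** *Let $\psi(x,y)=g(|x-y|^2)$ be positive, bounded, real analytic and nonconstant. Let $\tau>0$ and $x^0\in X$.*

(i) *We have $\operatorname{aff}\mathcal R(x^0)=\bar x+E^*$. In particular, this affine hull depends neither on $g$ nor on $\tau$.*

(ii) *If different initial opinions have different distances from $\bar x$, then $\operatorname{aff}\mathcal R(x^0)=\operatorname{aff}\{x_1^0,\dots,x_N^0\}$.*

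(iii) *If $d\le2$, then $\operatorname{aff}\mathcal R(x^0)$ is the set of points fixed by all symmetries of $x^0$.*

Thus, for scalar opinions, the outcome is independent of the weight exactly when the initial opinions are distributed symmetrically about their mean.

### 3.1 Proof of Theorem 3.1

Fix $v\in\mathcal R(x^0)$, with the associated spaces $\mathcal T$ and $E$.

**Lemma 3.2.** *The space $\mathcal T$ is distance-closed and contains $x^0-\mathbf v$. For every function $\chi$,*
$$\big(\chi(|u_i|)u_i\big)_i\in\mathcal T,\qquad\forall u\in\mathcal T. \tag{3.1}$$

*Proof.* Translate so that $v=0$, and write $g(s)=\sum g_ks^k$ near $0$. Infinitely many $g_k$ are nonzero. Otherwise, the analytic function $t\mapsto g(t^2)$ would be a bounded nonconstant polynomial on $\mathbb R$.

For $u=\theta(x)=g(|x|^2)x$ we have
$$h(u,0)=-\big(g(|x|^2)+2|x|^2g'(|x|^2)\big)u.$$
If $k\ge1$ is the first index with $g_k\ne0$, it follows that $P_{2k}(u)=-(2k+1)g_k\kappa^{-2k}|u|^{2k}$. Lemma 2.6 gives (3.1).

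Take for $\Omega$ a small ball centred at $0$. Both $\Theta$ and its local inverse have the form (3.1), so $\mathcal M=\mathcal T\cap\Omega^N$. By Lemma 2.5(i) and analyticity, some $\mathcal E_n$ takes all its values in $\mathcal T$. In particular, $x^0=\mathcal E_n(0)\in\mathcal T$.

By Lemma 2.5(ii), $F(x,y)\in\mathcal T$ for small $x,y\in\mathcal T$. Taking homogeneous parts gives $g_kG_k(x,y)\in\mathcal T$ for all $x,y\in\mathcal T$. For fixed $x,y\in\mathcal T$ and $p\perp\mathcal T$, we can write
$$\langle p,G_k(x,y)\rangle=\sum_\mu c_\mu\mu^k,$$
with finitely many distinct $\mu>0$. This sum vanishes for infinitely many $k$. All $c_\mu$ must then vanish, since otherwise the largest base with a nonzero coefficient would dominate. (A similar argument is used in [6, Section 1].) Hence $G_k(x,y)\in\mathcal T$ for every $k$. ∎

**Proof of Theorem 3.1.** By Lemma 3.2, $\bar x-v\in E$. Lemma 2.5(iii) then gives $x^0-\bar{\mathbf x}\in\mathcal T$. Translate so that $\bar x=0$. Now $x^0\in\mathcal T$, and $\operatorname{aff}\mathcal R(x^0)=E$ by (2.5).

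(i) Lemma 3.2 gives $\mathcal T^*\subset\mathcal T$, so $E^*\subset E$. Conversely, interpolating $g$ by a polynomial at finitely many points shows that $F(x,y)\in\mathcal T^*$ for $x,y\in\mathcal T^*$. By the method of steps, every solution starting at $x^0$ stays in $\mathcal T^*$. Hence $\mathcal R(x^0)\subset E^*$.

(ii) Apply (3.1) to $u=x^0$, with $\chi$ the indicator of $\{|x_i^0|\}$, and sum the components. This gives $x_i^0\in E$ for every $i$. The reverse inclusion follows from Theorem 2.1.

(iii) By uniqueness of solutions, each symmetry fixes each consensus value. Conversely, let $e\ne0$ be fixed by all symmetries. We must show that $e\in E$. Put $Y=\operatorname{span}\{x_j^0\}$. The orthogonal reflection in $Y$ is a symmetry, so $e\in Y$. Solutions stay in $Y^N$, so $\mathcal T\subset Y^N$. Define
$$\mathcal T_i=\{u_i:u\in\mathcal T\},\qquad U_k(z)=\sum_j|z-x_j^0|^{2k+2},\quad k\ge0.$$
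Using $G_k(u,x^0)\in\mathcal T$, and (3.1) for $x^0-u$ to supply the terms $j=i$, we obtain
$$\big(\nabla U_k(u_i)\big)_i\in\mathcal T,\qquad\forall u\in\mathcal T. \tag{3.2}$$

We claim that $\mathcal T_i=Y$ for some $i$. Otherwise $Y=\mathbb R^2$, and $\mathcal T_i=\mathbb Rx_i^0$ whenever $x_i^0\ne0$. Let $\nu$ be normal to such a line. For $z$ on the line, (3.2) gives
$$\sum_j|z-x_j^0|^{2k}\langle x_j^0,\nu\rangle=0,\qquad\forall k\ge0.$$
Thus the numbers $\langle x_j^0,\nu\rangle$ sum to zero over each circle centred at $z$. For all but finitely many $z$ on the line, two opinions equidistant from $z$ are equal or are mirror images in the line. So the reflection in the line is a symmetry. There are two different such lines, which contradicts $e\ne0$.

Fix $i$ with $\mathcal T_i=Y$. Let $I$ be the set of indices $j$ such that $|u_j|=|u_i|$ for all $u\in\mathcal T$. For a dense set of $u\in\mathcal T$, we have $|u_j|\ne|u_i|$ for all $j\notin I$. Hence (3.1) and continuity give
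$$\sum_{j\in I}u_j\in E,\qquad\forall u\in\mathcal T. \tag{3.3}$$
For $j\in I$, the rule $u_i\mapsto u_j$ defines an orthogonal map $O_j$ of $Y$. By (3.2),
$$\langle\nabla U_k(su_i),u_i\rangle=\langle\nabla U_k(su_j),u_j\rangle,\qquad\forall s\in\mathbb R.$$
Integrating over $s\in[0,1]$ yields $U_k\circ O_j=U_k$ on $Y$. The numbers $U_k(z)$ determine the multiset of distances from $z$ to the initial opinions, and so the number of opinions equal to $z$. Therefore $O_j$ extends to a symmetry, and $O_je=e$. Choosing $u\in\mathcal T$ with $u_i=e$ in (3.3), we conclude that $e\in E$. ∎

**Remark 3.3.** Statement (iii) fails for $d=12$. Cohn, Elkies, Kumar and Schürmann [6, Section 3] exhibit $25$ points in $\mathbb R^{12}$ with no nontrivial symmetry, given by a spectral embedding of a strongly regular graph. These points have mean zero and equal norms, and the scalar product of two distinct points depends only on their adjacency. The neighbours of $x_i^0$ sum to $\lambda x_i^0$, with $\lambda$ independent of $i$. Hence the line $\mathbb Rx^0$ is distance-closed, and $\mathcal R(x^0)=\{0\}$. We do not determine the smallest dimension in which (iii) fails.

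**Remark 3.4.** The effect of the weight can be large. Take $d=1$, $\psi(x,y)=(1+|x-y|^2)^{-1}$, $x^0=(0,0,D)$ with $D>2$, and $\tau\ge D^2$.

The constant weight $\epsilon$ is equivalent to the weight $1$ with delay $\epsilon\tau$. By continuous dependence and the convex hull property, its consensus value tends to the undelayed value $D/3$ as $\epsilon\to0$.

On the other hand, put $\rho(s)=s/(1+s^2)$. On $[0,\tau]$ we have $x_1=x_2$ and
$$x_1'=\tfrac12\alpha(t)\big(\rho(D-x_1)-\rho(x_1)\big),\qquad x_3'=-\alpha(t)\rho(x_3).$$
Since $\rho(D-1)<\rho(1)$, the first two agents stay in $[0,1]$. The third reaches $1$ when $\int\alpha=\log D+(D^2-1)/2<\tau$. If this is followed by a pause on $[\tau,2\tau]$, the consensus value lies in $[0,1]$.

## 4 The Hegselmann-Krause model with a general influence function

We now drop the assumption that $\psi$ depends only on the distance.

**Definition 4.1.** The function $\psi$ is *quasi-arithmetic* if there are a unit vector $\nu$, a constant $\kappa>0$ and an analytic $\varphi:\mathbb R\to\mathbb R$ with $\varphi'>0$ such that
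$$\psi(x,y)=\kappa\,\frac{\varphi(t)-\varphi(s)}{\varphi'(s)(t-s)},\qquad s=\langle x,\nu\rangle,\quad t=\langle y,\nu\rangle, \tag{4.1}$$
with the value $\kappa$ when $s=t$.

A bounded nonconstant example is given by $\varphi(s)=2s+\sin s$. If (4.1) holds, the sum $S(t)=\sum_i\varphi(\langle x_i(t),\nu\rangle)$ solves $S'(t)=\kappa\alpha(t)(S(t-\tau)-S(t))$ with a constant history. It is therefore constant, and
$$\varphi(\langle V(x^0,\alpha),\nu\rangle)=\frac1N\sum_i\varphi(\langle x_i^0,\nu\rangle). \tag{4.2}$$
So the weight cannot affect one coordinate of the outcome. For generic initial opinions, this is the only obstruction besides confinement to their affine hull.

**Theorem 4.1.** *Let $\psi$ be positive, bounded and real analytic. Let $\tau>0$, $N\ge3$ and $m=\min\{N-1,d\}$. For all $x^0$ outside the zero set of a nonzero analytic function on $X$,*
$$\dim\mathcal R(x^0)=\begin{cases}0&\text{if $\psi$ is constant,}\\ m-1&\text{if $\psi$ is quasi-arithmetic and nonconstant,}\\ m&\text{otherwise.}\end{cases}$$
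*In particular, $V(x^0,\alpha)$ is independent of $\alpha$ for every $x^0$ if and only if either $\psi$ is constant, or $d=1$ and $\psi$ is quasi-arithmetic.*

### 4.1 Proof of Theorem 4.1

Let $Z=\{\xi\in X:\sum_j\xi_j=0\}$. Since $N\ge3$, any two components of $\xi\in Z$ can be prescribed freely. A property holds for *generic* $\xi\in Z$ if it holds outside the zero set of a nonzero polynomial on $Z$.

A *test vector at $v$* is a nonzero multiple $u$ of $\Theta(x^0)$, for some $x^0$ with $v\in\mathcal R(x^0)$. We associate with it the spaces $\mathcal T$ and $E$ of that datum, and $Y=\operatorname{span}\{u_j\}$. Then $u\in\mathcal T$ and $v+Y=\operatorname{aff}\{x_j^0\}$. In particular, $E\subset Y$ and $\dim Y\le m$.

**Lemma 4.2.** *For every $v\in\mathbb R^d$, every $\xi\in Z$ is a limit of test vectors at $v$. For generic $\xi$, those sufficiently close to $\xi$ satisfy $\dim Y=m$.*

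*Proof.* The analytic map $W(x)=V(x,1)$ is invariant under permutations of the agents, and $W(\mathbf z)=z$. Hence $DW(\mathbf v)\xi=\frac1N\sum_j\xi_j$. Near $\mathbf v$, the set $\{W=v\}$ is thus a manifold with tangent space $Z$. It contains a curve $x^\epsilon=\mathbf v+\epsilon\xi+o(\epsilon)$, and $\Theta(x^\epsilon)/(\kappa\epsilon)\to\xi$. Finally, the components of a generic $\xi$ span a space of dimension $m$, and rank is lower semicontinuous. ∎

**Lemma 4.3.** *If $P_k\not\equiv0$ in (2.3) for some $v$ and some $k\ge1$, then $\dim\mathcal R(x^0)=m$ for some $x^0$.*

*Proof.* For generic $\xi\in Z$ the numbers $P_k(\xi_i)$ are distinct. Choose a nearby test vector $u$ with the same property and $\dim Y=m$. Lemma 2.6 isolates each component of $u$, so $u_i\in E$ for all $i$. Hence $E=Y$, and (2.5) applies. ∎

In the next three lemmas we assume that

**(H)** $\psi$ is nonconstant, and $P_k\equiv0$ for every $v$ and every $k\ge1$.

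**Lemma 4.4.** *For every $v$, we have $h_{kl}(u,u)=0$ whenever $k+l\ge2$. Moreover,*
$$h_{12}(u,w)=Q(u,w)\,w-q(w)\,u,\qquad q(w)=Q(w,w), \tag{4.3}$$
*for a bilinear form $Q$. For some $v$, the form $q$ is not identically zero.*

*Proof.* Restrict $\psi$ to an affinely parametrized line, and write $\psi(s,t)$ and $f(s,t)=\psi(s,t)(t-s)$. The identity $h(u,0)=-\psi(v,v)u$ becomes
$$\partial_2f(s,t)=\psi(s,s)\,\frac{\psi(s,t)}{\psi(t,s)}. \tag{4.4}$$
It holds near the diagonal, and hence everywhere. Differentiating in $t$ at $t=s$ gives $2\partial_2\psi=\partial_2\psi-\partial_1\psi$ there. Thus $\psi(s,s)$ is constant, and $\kappa$ is independent of $v$.

For $s\ne t$, put $\ell(s,t)=\log|f(s,t)|$. By (4.4),
$$\partial_2\ell(s,t)=-\frac{\kappa}{f(t,s)},\qquad\partial_1\partial_2\ell(s,t)=-\frac{\kappa^2}{f(s,t)f(t,s)}.$$
The last expression is symmetric. Therefore $\log(\partial_2f/\kappa)$, which is analytic on $\mathbb R^2$ and equals $\ell(s,t)-\ell(t,s)$ off the diagonal, has zero mixed derivative. It vanishes on the diagonal, so it equals $\log\varphi'(t)-\log\varphi'(s)$ for an analytic $\varphi$ with $\varphi'>0$. Integration gives
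$$f(s,t)=\kappa\,\frac{\varphi(t)-\varphi(s)}{\varphi'(s)}, \tag{4.5}$$
where $\varphi$ depends on the line.

On the line $s\mapsto v+s\xi$, (4.5) gives $\partial_2f(0,s)f(s,t)=\kappa(f(0,t)-f(0,s))$. This says that $h(u,w)=\kappa(w-u)$ for parallel $u,w$, which proves the first claim. Let $Q$ be the part of bidegree $(1,1)$ of $A$ in (2.2). Then (4.3) follows from (2.2) and $h_{12}(u,u)=0$.

Finally, take the mixed derivative of $\log A$ along the same line. Since $A(0,w)=\kappa$, we get
$$\kappa\,q(\xi)=\partial_1\partial_2\log\psi(0,0)=\frac16\left(\frac{\varphi'''}{\varphi'}-\frac32\Big(\frac{\varphi''}{\varphi'}\Big)^2\right)(0).$$
If $q\equiv0$ for every $v$, each $\varphi$ has zero Schwarzian derivative, so it is a Möbius function. Having no real pole, it is affine. Then $\psi\equiv\kappa$, contrary to (H). ∎

Fix $v$ with $q\not\equiv0$. By (2.4) and (4.3), for every test vector $u$ at $v$ the space $\mathcal T$ is invariant under the block diagonal operator $\Lambda=\Lambda_1\oplus\dots\oplus\Lambda_N$, where
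$$\Lambda_iz=\lambda_iz-\sum_{j\ne i}Q(z,u_j)u_j,\qquad\lambda_i=\sum_{j\ne i}q(u_j). \tag{4.6}$$
We distinguish two cases according to the polynomial
$$\Delta(y,z)=q(y)q(z)-Q(y,z)Q(z,y).$$

**Lemma 4.5.** *If $\Delta\not\equiv0$, then $\dim\mathcal R(x^0)=m$ for some $x^0$.*

*Proof.* Evaluate (4.6) at $(y,z,-y-z,0,\dots,0)\in Z$. Then
$$\lambda_1=q(z)+q(y+z),\qquad\lambda_2=q(y)+q(y+z).$$
For $i=1,2$, the nonzero eigenvalues of $\lambda_iI-\Lambda_i$ are eigenvalues of the $2\times2$ matrix $(Q(u_j,u_k))$, $j,k\in\{1,2,3\}\setminus\{i\}$. This matrix has trace $\lambda_i$ and determinant $\Delta=\Delta(y,z)$. Hence every eigenvalue $\mu$ of $\Lambda_i$ satisfies
$$(\mu-\lambda_i)(\mu^2-\lambda_i\mu+\Delta)=0.$$
The spectra of $\Lambda_1$ and $\Lambda_2$ are therefore disjoint provided that
$$\Delta\,(\lambda_1-\lambda_2)\,(\Delta+\lambda_1^2-\lambda_1\lambda_2)\,(\Delta+\lambda_2^2-\lambda_1\lambda_2)\ne0.$$
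The first factor is a nonzero polynomial by assumption. So are the others, since at $z=0$ they equal $-q(y)$, $-q(y)^2$ and $2q(y)^2$.

Thus the resultant of the characteristic polynomials of $\Lambda_1$ and $\Lambda_2$ is not identically zero on $Z$. By permutation, the same holds for each pair of blocks. Lemma 4.2 gives a test vector with $\dim Y=m$ for which these characteristic polynomials are pairwise coprime. The projection onto each block is then a real polynomial in $\Lambda$, so it preserves $\mathcal T$. Hence $u_i\in E$ for every $i$, and $E=Y$. ∎

**Lemma 4.6.** *If $\Delta\equiv0$, then $\dim\mathcal R(x^0)\ge m-1$ for some $x^0$. If, in addition, $\dim\mathcal R(x^0)<m$ for every $x^0$, then $\psi$ is quasi-arithmetic.*

*Proof.* Choose $y_0$ with $q(y_0)\ne0$. Then $q(z)=Q(y_0,z)Q(z,y_0)/q(y_0)=a(z)b(z)$ for nonzero linear forms $a,b$. The polynomials $Q(y,z)$ and $Q(z,y)$ have the same sum and product as $a(y)b(z)$ and $a(z)b(y)$. After exchanging $a$ and $b$ if necessary, we therefore have $Q(y,z)=a(y)b(z)$.

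Consider test vectors $u$ satisfying the following conditions:

* $a(u_1)<0$, and $a(u_j)>0$ for $j\ge2$;
* the numbers $q(u_j)$ are distinct, and $\lambda:=\sum_jq(u_j)\ne0$;
* $\dim Y=m$.

By Lemma 4.2, they accumulate at every point of a nonempty open subset $Z'$ of $Z$.

For such a vector, put $\sigma=\sum_jb(u_j)u_j$ and $Y_0=Y\cap\ker a$. Then $a(\sigma)=\lambda$, and (4.6) gives
$$\Lambda_iu_i=\lambda u_i-a(u_i)\sigma.$$
The map $z\mapsto\lambda z-a(z)\sigma$ sends $Y$ onto $Y_0$, so these vectors span $Y_0$. On $Y_0$, the operator $\Lambda_i$ is multiplication by $\lambda_i=\lambda-q(u_i)$, and these numbers are distinct. Thus each block projection preserves $\mathcal T\cap Y_0^N$. Applied to $\Lambda u$, this gives $Y_0\subset E$, which is the first assertion. Applied to $\mathbf e$ for $e\in Y_0$, it then gives
$$\mathbb Ru+Y_0^N\subset\mathcal T.$$

Assume now that $\dim\mathcal R(x^0)<m$ for every $x^0$. Then $E=Y_0$ for all these test vectors. Fix $k,l$ with $k+l\ge2$ and put $p=a\circ h_{kl}$. By (2.4),
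$$\sum_i\sum_{j\ne i}p(z_i,w_j)=0,\qquad\forall z,w\in\mathbb Ru+Y_0^N. \tag{4.7}$$
For $e\in Y_0$, let $p_e$ be the derivative of $p$ in the direction $e$ with respect to its first argument. Differentiating (4.7) in $z_1$ gives
$$\sum_{j\ge2}p_e(z_1,w_j)=0. \tag{4.8}$$
The pair $(z_1,w_2)$ ranges over all of $Y\times Y$. Differentiating (4.8) in $w_2$ along $Y_0$, and using homogeneity, we find $p_e(z_1,y)=c(z_1)a(y)^l$ on $Y\times Y$. Now (4.8) with $w=u$ gives $c=0$, because $\sum_{j\ge2}a(u_j)^l>0$.

The same reasoning applies to the second argument. Hence, on $Y\times Y$, $p(z,w)$ is a constant multiple of $a(z)^ka(w)^l$. The constant is zero, since $p(z,z)=0$ by Lemma 4.4. In particular $p(u_2,u_3)=0$. In the limit, $p(\xi_2,\xi_3)=0$ for all $\xi\in Z'$. These pairs form an open subset of $\mathbb R^d\times\mathbb R^d$, so $p\equiv0$.

We have shown that $a(h(u,w))=\kappa\,a(w-u)$. Thus the nonconstant analytic function $\phi=a\circ\theta$ satisfies
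$$\psi(x,y)\,\langle\nabla\phi(x),y-x\rangle=\kappa\,(\phi(y)-\phi(x)) \tag{4.9}$$
near $(v,v)$, and hence for all $x,y$. If $\nabla\phi$ vanished somewhere, (4.9) would make $\phi$ constant. So, by (4.9), the level set of $\phi$ through $x$ is the hyperplane through $x$ normal to $\nabla\phi(x)$. Different level sets are disjoint, and therefore parallel. Hence $\phi(x)=\varphi(\langle x,\nu\rangle)$ with $\varphi'>0$, for a suitable unit vector $\nu$, and (4.9) becomes (4.1). ∎

**Proof of Theorem 4.1.** If $\psi$ is constant, (4.2) holds for every $\nu$ with $\varphi(s)=s$, so the consensus value is always the initial mean.

Let $\psi$ be nonconstant. Put $m'=m-1$ if $\psi$ is quasi-arithmetic, and $m'=m$ otherwise. By Lemmas 4.3, 4.5 and 4.6, some datum satisfies $\dim\mathcal R(x^0)\ge m'$. Choose admissible weights $\alpha_0,\dots,\alpha_{m'}$ whose consensus values for this datum are affinely independent. By Lemma 2.3, the Gram determinant of the vectors
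$$V(x^0,\alpha_k)-V(x^0,\alpha_0),\qquad k=1,\dots,m',$$
is a nonzero analytic function of $x^0$. Outside its zero set, $\dim\mathcal R(x^0)\ge m'$.

Conversely, $\mathcal R(x^0)\subset\operatorname{aff}\{x_j^0\}$, which has dimension at most $m$. In the quasi-arithmetic case, (4.2) confines $\mathcal R(x^0)$ to a proper affine subspace of this hull whenever $\langle x_1^0-x_2^0,\nu\rangle\ne0$. This proves the dimension formula. The last assertion follows from it and from (4.2), since $m\ge2$ when $d\ge2$. ∎

**Remark 4.7.** Analyticity cannot be replaced by smoothness in Theorems 3.1 and 4.1. A smooth nonconstant function of the distance may be constant for $|x-y|\le1$. For such a function, every constant initial history of diameter at most $1$ leads to its mean, whatever the weight.
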